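\documentclass[final]{siamltex}
\usepackage{amssymb}
\usepackage[leqno]{amsmath}
\usepackage{enumerate}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\newcommand{\HH}{\mathcal H}
\newcommand{\Tot}{\operatorname{Tot}}

\title{Piecewise Polynomial Kernels of Homogeneous Constant Coefficient Operators: Classification of Uniform Stability and Multigrid Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel of the Hellan-Herrmann-Johnson (HHJ) method is the space of all piecewise polynomial solutions of $\div\div\sigma=0$, and it is stable on every shape regular mesh. The corresponding space for the elastic equilibrium equation has singular vertices. This paper determines all homogeneous constant coefficient operators $A$ on $\R^n$, $n\ge2$, that behave like $\div\div$. On any bounded Lipschitz polyhedron, the piecewise polynomial solutions of $A\sigma=0$ of some degree approximate the $L^2$ solutions as well as unconstrained piecewise polynomials do, uniformly over shape regular simplicial meshes, if and only if $A$ is preceded by a finite sequence of first order operators whose symbols form a resolution at every nonzero complex frequency. For such $A$, the approximation property holds in every degree from an explicit threshold on. For each fixed degree in this range, a V-cycle with one smoothing step contracts uniformly on nested quasi-uniform meshes, without elliptic regularity. On contractible domains the kernel has a combinatorial dimension formula in every degree. Every other operator of constant complex rank has singular meshes in every degree.
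\end{abstract}

\begin{keywords}
differential constraint, Hellan-Herrmann-Johnson method, exact sequence, singular vertex, Castelnuovo-Mumford regularity, multigrid method
\end{keywords}

\section{Introduction}
We study the discretization and the multigrid solution of minimization problems subject to a constraint $A\sigma=0$, where $A$ is a homogeneous differential operator with constant coefficients. The most direct discretization on a simplicial mesh $\T$ uses
\[
\K^k(\T)=\{\sigma \text{ piecewise polynomial of degree}\le k:\ A\sigma=0\text{ as a distribution}\}.
\]
These spaces are conforming and nested for every $A$. Their quality, however, depends strongly on $A$.

For the planar operator $\div\div$ on symmetric matrices, $\K^k(\T)$ is the kernel of the HHJ method. Chen, Hu and Huang~\cite{CHH} proved that on simply connected domains it is the symmetric curl of a vector Lagrange space. Within the framework of~\cite{Chen}, they deduced that a V-cycle with one smoothing step converges uniformly. For $A=\operatorname{curl}$ and $A=\div$ there are analogous multigrid results~\cite{Hiptmair,AFW00}, and the constraint is known to cost only a constant factor in the best approximation error~\cite{Veeser,EGSV}. Distributional complexes related to further operators were built for Regge calculus~\cite{Christiansen}, for the Hessian and $\div\div$ in three dimensions~\cite{HLZ}, for $\operatorname{curl}\div$~\cite{CHZ}, and for form-valued forms~\cite{HuLin}. Mixed methods for polyharmonic equations appear in~\cite{Schedensack,CHST}.

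For the divergence of symmetric matrices in the plane, by contrast, $\K^k(\T)$ is locally the space of Airy stresses of $C^1$ splines. Its dimension jumps at singular vertices~\cite{Strang,MorganScott,Billera}, and the stability of the related Scott-Vogelius element deteriorates near them~\cite{ScottVogelius}. New geometric exceptions are still being found~\cite{Potu,WuDeng}. The influence of discrete kernels on locking and on multigrid convergence is examined for several elasticity and Stokes elements in~\cite{LeePark}.

These works treat particular operators or families of operators. We ask which operators behave like $\div\div$, and we answer the question for all $A$ and all dimensions $n\ge2$. Say that $A$, acting from $V$-valued to $W$-valued fields, has a \emph{first order resolution} if there are finite dimensional real spaces $E_i$ and real matrices $B_i(\xi)$, linear in $\xi$, such that
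\begin{equation}\label{resolution}
0\longrightarrow E_r\xrightarrow{B_r(\xi)}\cdots\xrightarrow{B_2(\xi)}E_1\xrightarrow{B_1(\xi)}V\xrightarrow{A(\xi)}W
\end{equation}
is exact, after complexification, for every $\xi\in\C^n\setminus\{0\}$. The case $r=0$ is allowed, and the order of $A$ itself is arbitrary. We prove the following.
\begin{enumerate}[(1)]
\item Fix a bounded Lipschitz polyhedron. There is a degree $k$ in which $\K^k(\T)$ approximates all $L^2$ solutions as well as unconstrained piecewise polynomials, uniformly over shape regular meshes, if and only if $A$ has a first order resolution (Theorem~\ref{thm:main}). Every $k\ge k_0$ then works. The threshold $k_0$ is explicit, and it is zero for the de Rham, HHJ, Regge and $\operatorname{curl}\div$ constraints.
\item If $A$ has a first order resolution and the domain is contractible, then in every degree $\K^k(\T)$ is generated by polynomials and by standard finite element differential forms. Its dimension depends only on the numbers of interior simplices (Theorem~\ref{thm:exact}). Every other operator of constant complex rank has, in every degree, a patch on which the dimension jumps.
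\item If $A$ has a first order resolution and $k\ge k_0$ is fixed, the V-cycle with one smoothing step contracts uniformly on nested quasi-uniform meshes, for domains of any topology and coefficients resolved by the coarsest mesh (Theorem~\ref{thm:mg}).
\end{enumerate}
A first order potential alone is not enough. The divergence of traceless matrices in $\R^3$ has one, and it is on the wrong side of the classification. To our knowledge, neither implication in (1) was known for general operators.

The link between \eqref{resolution} and the mesh is the Castelnuovo-Mumford regularity of the vector bundle $\xi\mapsto\ker A(\xi)$. For sufficiency we prove a Poincar\'e lemma modulo piecewise polynomial distributions. It extends the complexes of Braess and Sch\"oberl~\cite{BS} and Licht~\cite{Licht} by allowing normal derivatives, and it comes with uniform bounds. We transfer it to $A$ by a version of Beilinson's monad~\cite{Beilinson,EFS}, with closed differential forms in place of the bundles of forms on projective space. This is in the spirit of the BGG construction~\cite{ArnoldHu}. For necessity we perturb the patch cut out by coordinate hyperplanes, and we interpret a hyperplane section argument of Mumford~\cite{Mumford} as an extension problem for piecewise constant fields. Bundles on projective space were applied to constant coefficient systems by Stiller~\cite{Stiller} and to planar splines in~\cite{SchenckStiller}. Potentials of constant rank operators are studied in~\cite{Raita,HNR}.

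Section 2 sets up the mixed methods and the algebraic condition. Section 3 derives the exact sequence and the approximation property. Section 4 constructs the singular meshes and completes the classification. Section 5 analyzes the V-cycle.

\section{Mixed Methods for Differential Constraints}
Let $n\ge2$, let $V,W$ be finite dimensional Euclidean spaces, and let
\[
A=A(\partial)=\sum_{|\alpha|=m}A_\alpha\partial^\alpha,\qquad A_\alpha:V\to W,\quad m\ge1 .
\]
Let $\Omega\subset\R^n$ be a bounded connected Lipschitz polyhedron. Meshes are conforming and simplicial. We write $P_k(\T;V)$ for the possibly discontinuous piecewise polynomials of degree at most $k$, and $Q$ for the $L^2$ projection onto them. Polynomial spaces of negative degree are zero, and $\|\cdot\|$ is the $L^2$ norm. Constants hidden in $\lesssim$ may depend on $A$, $k$, $\Omega$, the shape regularity bound and the coefficient $\mathcal C$ below.

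\subsection{The Discrete Kernel}
Set
\[
\K(\Omega)=\{\sigma\in L^2(\Omega;V):A\sigma=0\text{ in }\mathcal D'(\Omega)\},\qquad \K^k(\T)=\K(\Omega)\cap P_k(\T;V).
\]
Let $a(\sigma,\tau)=(\mathcal C\sigma,\tau)$, with $\mathcal C$ symmetric, bounded and uniformly positive definite. Given $\sigma_0,\gamma\in L^2(\Omega;V)$, let $\sigma$ and $\sigma_h$ minimize
\begin{equation}\label{energy}
\tfrac12a(\tau,\tau)-(\gamma,\tau)
\end{equation}
over $\sigma_0+\K(\Omega)$ and over $Q\sigma_0+\K^k(\T)$, respectively. As in~\cite{CHH,Schedensack}, the field $\sigma_0$ carries the load $A\sigma_0$. The choice $A=\div\div$ gives the clamped Kirchhoff plate.

\begin{definition}
The operator $A$ is \emph{uniformly stable on $\Omega$ in degree $k$} if, for all meshes $\T$ of $\Omega$,
\begin{equation}\label{stable}
\operatorname{dist}(\sigma,\K^k(\T))\lesssim\|\sigma-Q\sigma\|\qquad\forall\,\sigma\in\K(\Omega),
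\end{equation}
where the constant depends on $\T$ only through a bound on its shape regularity.
\end{definition}

By the triangle inequality, \eqref{stable} is equivalent to the bound $\operatorname{dist}(\tau,\K^k(\T))\lesssim\operatorname{dist}(\tau,\K(\Omega))$ for $\tau\in P_k(\T;V)$. This is the inf-sup condition for $A$ when its range carries the quotient norm. Since $a(\sigma-\sigma_h,\cdot)$ vanishes on $\K^k(\T)$, applying \eqref{stable} to $\sigma-\sigma_0$ gives the error estimate
\[
\|\sigma-\sigma_h\|\lesssim\|\sigma-Q\sigma\|+\|\sigma_0-Q\sigma_0\|.
\]

\subsection{First Order Resolutions}
We say that $A$ has \emph{constant complex rank} if $\operatorname{rank}A(\xi)$ is constant on $\C^n\setminus\{0\}$. The spaces $\ker A(\xi)$ then form a subbundle $\N$ of $V\otimes\OO$ on $\mathbb P^{n-1}$. A bundle $\mathcal E$ on a projective space is \emph{$d$-regular} if $H^i(\mathcal E(d-i))=0$ for all $i\ge1$. We use the following classical facts; see~\cite[Lecture 14]{Mumford} and~\cite[Chapter 4]{Eisenbud}.
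\begin{enumerate}[(F1)]
\item On $\mathbb P^{n-1}$, $H^i(\OO(j))=0$ for $i\ge1$, unless $i=n-1$ and $j\le-n$. Every bundle is $d$-regular for large $d$.
\item If $\mathcal E$ is $d$-regular, then $H^i(\mathcal E(j))=0$ for $i\ge1$ and $j\ge d-i$. For $j\ge d$, the space $H^0(\mathcal E(j))$ is spanned by polynomial multiples of $H^0(\mathcal E(d))$.
\item A $d$-regular bundle has a finite resolution $\cdots\to\OO(-d-1)^{b_1}\to\OO(-d)^{b_0}\to\mathcal E\to0$, defined over $\R$ if $\mathcal E$ is.
\end{enumerate}

Suppose that $A$ has constant complex rank. Apply (F3) to the kernel bundle of $A^T$ and transpose. This gives homogeneous operators $A_1=A,A_2,\dots,A_L$ such that
\begin{equation}\label{compat}
V=W_0\xrightarrow{A_1(\xi)}W=W_1\xrightarrow{A_2(\xi)}\cdots\xrightarrow{A_L(\xi)}W_L\longrightarrow0
\end{equation}
is exact for all $\xi\in\C^n\setminus\{0\}$. Fix any sequence with this property. Let $M_i$ be the sum of the orders of $A_1,\dots,A_i$, with $M_0=0$, and put
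\begin{equation}\label{k0}
k_0=\max\{0,M_L-n\}.
\end{equation}
We denote all the $A_i$ by $A$, and we write $S_d$ for the homogeneous polynomials of degree $d$ in $\xi$.

\begin{lemma}\label{lem:regular}
An operator with a first order resolution has constant complex rank. For $A$ of constant complex rank, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $A$ has a first order resolution.
\item $\N$ is $1$-regular.
\item For $0\le p\le n-1$, the complex $(S_{M_i-p}\otimes W_i)_{i\ge0}$, with multiplication by $A(\xi)$ as differential, is exact at every position $i>p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Exactness of \eqref{resolution} gives $\dim\ker A(\xi)=\sum_j(-1)^{j-1}\dim E_j$. It also resolves $\N$ by the bundles $E_j\otimes\OO(-j)$. By (F1), $H^{i+j-1}(\OO(1-i-j))=0$ for $i,j\ge1$, so $H^i(\N(1-i))=0$. Thus (i) implies (ii), and (F3) gives the converse.

The bundles $W_i\otimes\OO(M_i-p)$ form a right resolution of $\N(-p)$. They have no higher cohomology when $p\le n-1$. Hence the $i$th cohomology of the complex in (iii) is $H^i(\N(-p))$, and (F2) shows that (ii) and (iii) are equivalent.
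\end{proof}

\begin{remark}\rm
Condition (iii) is a finite linear algebra test. If $A(\xi)$ is surjective for all complex $\xi\ne0$, it says that $v\mapsto A(\xi)v$ maps $V$ onto $S_m\otimes W$. So $\div^m$ on symmetric $m$-tensors passes, with $k_0=\max\{0,m-n\}$. The operator $\div$ on symmetric matrices fails, as do $\div$ on traceless matrices and $\div\div$ on traceless symmetric matrices.

Three further examples pass with $k_0=0$. They are the exterior derivative, the Saint-Venant operator, which is resolved by the symmetric gradient, and $\operatorname{curl}\div$ on traceless $3\times3$ matrices, which is resolved by $\operatorname{grad}$ and $\operatorname{dev}\operatorname{curl}$.

The threshold cannot be lowered in general. For $A=\nabla^m$ on scalars one has $M_L=m+n-1$ and $k_0=m-1$. For smaller $k$, the space $\K^k(\T)=P_k(\Omega)$ does not approximate $\K(\Omega)=P_{m-1}(\Omega)$. $\Box$
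\end{remark}

\section{Exact Sequence and Approximation Property}

\subsection{Piecewise Polynomial Distributions}
Let $\lambda_z$ be the hat function of the vertex $z$. For a simplex $f$ of $\T$, let $\omega_f$ be the set of points of $\Omega$ at which $\lambda_z>0$ for all vertices $z$ of $f$. Put $h_f=\operatorname{diam}\omega_f$, and let $h$ be the local mesh size.

The set $\omega_f$ is star-shaped with respect to a ball of radius $\gtrsim h_f$. Indeed, the barycenter of $f$ lies on the inner side of every facet of $\partial\omega_f$ not containing $f$, at distance $\gtrsim h_f$ from its hyperplane. The remaining facets lie in $\partial\Omega$. By the Lipschitz condition, a shift by a small multiple of $h_f$ moves the barycenter to their inner side as well. By mollifying, truncating and renormalizing the hat functions, we obtain a smooth partition of unity $\{\chi_z\}$ on $\Omega$ with $|\nabla^i\chi_z|\lesssim h_z^{-i}$ and with $\chi_z=0$ where $\lambda_z<1/(4n+4)$.

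For integers $r,j$, let $\G^{r,j}$ be the space of distributions on $\Omega$ with finite norm
\[
\Big(\sum_z h_z^{2j+n}\,\|v(h_z\,\cdot)\|^2_{H^r(\omega_z/h_z)}\Big)^{1/2},
\]
and put $\G_j=\G^{-j,j}$. The maps $\partial_i:\G_j\to\G_{j+1}$ are uniformly bounded. The norm of $\G_0$ is equivalent to $\|v\|$, and that of $\G_{-1}$ to $\|h^{-1}v\|+\|\nabla v\|$.

Call $f$ \emph{interior} if $f\not\subset\partial\Omega$, and let $\delta_f$ be its surface measure. Let $\F_j$ be spanned by the distributions
\begin{equation}\label{Fj}
\partial^\alpha(v\delta_f),\qquad a+c\le j,\quad v\in P_{k-j+a+c}(f).
\end{equation}
Here $f$ is an interior simplex of codimension $c$, and $\partial^\alpha$ is a product of $a$ derivatives along a fixed orthonormal frame normal to $f$. Thus $\F_0=P_k(\T)$, and $\F_j=0$ for $j<0$. Integration by parts on $f$ gives $\partial_i\F_j\subset\F_{j+1}$. Functionals of the form \eqref{Fj} occur as degrees of freedom in~\cite{WangXu,ChenHuang}.

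\begin{lemma}\label{lem:norm}
The expansion $\sum\partial^\alpha(v_{f,\alpha}\delta_f)$ of an element of $\F_j$ is unique. For fixed integers $r\le-j$ and $j'$, its norm in $\G^{r,j'}$ is uniformly equivalent to
\[
\Big(\sum_{f,\alpha}h_f^{2j'-2a-c}\|v_{f,\alpha}\|^2_{L^2(f)}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Scale $\omega_z$ to unit size. The upper bound is the trace theorem, because $a+c\le j$. For the lower bound, use descending induction on $\dim f$. A ball of fixed radius about the barycenter of $f$ lies in $\omega_f$, so it meets only simplices containing $f$. Subtract the terms on the larger simplices, which are already bounded. What remains on the ball belongs, up to a rigid motion, to a fixed finite dimensional space, and it determines the $v_{f,\alpha}$.
\end{proof}

The following convention keeps track of constants. Fix $k$ and a sequence of meshes of $\Omega$ with a common shape regularity bound. In Lemma~\ref{lem:poincare}(i) and in the proof of Theorem~\ref{thm:approx}, \emph{each normed space stands for the vector space of bounded sequences}, with one term for each mesh. A complex that is exact with mesh independent bounds is exact in this sense, and ordinary homological algebra applies. Conversely, a solvability statement that holds for every such sequence holds with a uniform constant. Otherwise normalized counterexamples would form a sequence that violates it.

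We write $\Lambda^q$ for the constant $q$-forms and $\G_j\Lambda^q=\G_j\otimes\Lambda^q$. We identify $n$-forms with functions.

\begin{lemma}[Poincar\'e lemma]\label{lem:poincare}
\begin{enumerate}[\rm(i)]
\item Let $j\ge0$ and $j-q\le k$. If $g\in\G_j\Lambda^q$ and $dg\in\F_{j+1}\Lambda^{q+1}$, then $g\in\F_j\Lambda^q+d\,\G_{j-1}\Lambda^{q-1}$.
\item On a mesh of a contractible domain, for all $k\ge0$ and $j,q\ge1$, every closed element of $\F_j\Lambda^q$ lies in $d\,\F_{j-1}\Lambda^{q-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the integer $s=q-j$. Letting $q$ vary, consider the complexes $X^q=\F_{q-s}\Lambda^q\subset G^q=\G_{q-s}\Lambda^q$.

\emph{Step 1: removal of the normal derivatives.} The complex $X$ is spanned by the forms $\partial^\alpha(u\delta_f)\wedge\nu$. Here $u$ is a polynomial $t$-form on $f$, and $\nu$ is a constant $b$-form normal to $f$. With $e=a+c-b\ge0$, the conditions in \eqref{Fj} read
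\[
t\ge s+e,\qquad \deg u\le k+s-t+e .
\]
Let $n_i$ be the normal frame of $f$, and let $\mu_{f'}$ be the outer conormal of an interior facet $f'$ of $f$. The exterior derivative of the form is
\[
\sum_in_i\wedge\partial_{n_i}\partial^\alpha(u\delta_f)\wedge\nu
+\partial^\alpha\big((d_fu)\delta_f\big)\wedge\nu
-\sum_{f'}\mu_{f'}\wedge\partial^\alpha\big((\operatorname{tr}_{f'}u)\delta_{f'}\big)\wedge\nu .
\]
All three terms preserve $e$, so $X=\bigoplus_eX_e$. The first term preserves $t+c$, and the other two raise it. For fixed $f,u,e$, the first term is the Koszul differential on the spaces $S^aN_f\otimes\Lambda^bN_f$ with $a-b=e-c$, where $N_f$ is the normal space. This Koszul complex is exact when $e\ge1$. Filtering by $t+c$ and using Lemma~\ref{lem:norm}, we find that $X_e$ is exact for $e\ge1$.

Hence $X$ has the cohomology of $X_0$. In $X_0$ we have $a=0$, $b=c$, $t\ge s$ and $u\in P_{k+s-t}\Lambda^t(f)$. If $k+s<0$, then $X_0=0$. In Steps 2 and 3 we assume $k+s\ge0$.

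\emph{Step 2: comparison with simplicial chains.} Define $\widetilde X\supset X_0$ by dropping the condition $t\ge s$. Both $\widetilde X$ and $G$ are subcomplexes of
\[
\widetilde G^q=\G^{\min\{s,0\}-q,\;q-s}\Lambda^q .
\]
By Lemma~\ref{lem:norm}, the induced norm on $X_0$ is equivalent to the previous one. Let $\mathsf C\subset\widetilde X$ consist of the terms with $t=0$ and $u$ constant. This is the chain complex of interior simplices, graded by codimension. The quotient $\widetilde X/\mathsf C$, filtered by $c$, reduces to the polynomial de Rham complexes of the simplices modulo constants. It is therefore exact.

We claim that the inclusions $\mathsf C\to\widetilde G$ and $G\to\widetilde G$ are isomorphisms in cohomology. For each of the three complexes, form the \v Cech double complex of the cover $\{\omega_z\}$, as in~\cite[\S8]{BottTu}. The intersections of this cover are the sets $\omega_f$, and we use $\ell^2$ sums of the scaled local norms. In the \v Cech direction, the double complex resolves the original complex. For $G$ and $\widetilde G$ this follows from the partition $\{\chi_z\}$. For $\mathsf C$ it follows from the partition that assigns each simplex to one of its vertices.

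In the other direction, the cohomology on each $\omega_f$ consists of the constants in degree zero. For $G$ and $\widetilde G$, we use the regularized Poincar\'e operators of~\cite{CostabelMcIntosh}. They map $H^r$ to $H^{r+1}$ for all real $r$, with bounds that depend only on $r$, the ball and the diameter of the star-shaped domain. The complex $\mathsf C(\omega_f)$ is spanned by the interior simplices containing $f$. It computes the Borel-Moore homology of the open star-shaped set $\omega_f$, which is concentrated in codimension zero. Its bounds are uniform, because only finitely many combinatorial types occur. This proves the claim.

It follows that $\widetilde X\to\widetilde G$ is also an isomorphism in cohomology. For a single mesh, the same double complex identifies all these cohomologies with that of the nerve $\T$, that is, with the cohomology of $\Omega$.

\emph{Step 3: the rows $t<s$.} Filter $\widetilde X/X_0$ by $t$. The pieces are the complexes $\bigoplus_fP_{k+s-t}\Lambda^t(f)$, $0\le t<s$, whose differential is the signed trace. Here we follow~\cite{Licht}. Since $k+s-t\ge1$, each space is the direct sum of the extensions of the trace-free forms on the subsimplices $f_0$ of $f$. These extensions are affine invariant and compatible with traces~\cite{AFW09}. So each row is a direct sum of copies of the complexes $\mathsf C(\omega_{f_0})$, and it is exact in codimension $c\ge1$. Therefore $\widetilde X/X_0$ has no cohomology in degrees $q\ge s$. Together with Steps 1 and 2, this shows that
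\begin{equation}\label{comparison}
H^q(X)\to H^q(G)\quad\text{is surjective for }q\ge s\text{ and injective for }q>s .
\end{equation}

In (i) we have $k+s\ge0$ and $q\ge s$. Injectivity in degree $q+1$ gives $dg=dg'$ with $g'\in X^q$. Surjectivity in degree $q$, applied to $g-g'$, proves (i). Part (ii) follows from \eqref{comparison} if $k+s\ge0$, and from Step 1 otherwise.
\end{proof}

\subsection{From Closed Forms to General Constraints}
In the rest of Section 3, $A$ has a first order resolution. Let $\kappa=\sum_i\xi_i\,dx_i\wedge$ act on forms with coefficients that are polynomial in $\xi$. Recall that the Koszul complex $(\Lambda^q\otimes S_b,\kappa)$ is exact except at $(q,b)=(n,0)$. Define
\[
U^p=\{u\in\Lambda^p\otimes V:\ \kappa A(\xi)u=0\},\qquad0\le p\le n-1 .
\]
Choose bases of these spaces, and denote their elements by $u^1,u^2,\dots$, with form degrees $p_1,p_2,\dots$. For a tuple $\phi$ of forms $\phi_i$ of degree $n-p_i-1$, put
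\begin{equation}\label{B}
B\phi=\sum_iu^i\wedge d\phi_i .
\end{equation}
For $u\in U^p$ we can write $A(\xi)u=\kappa u_1(\xi)$, so $A(u\wedge z)=\pm u_1(\partial)\wedge dz$. Hence $AB=0$.

Let $\Phi(\T)$ be the space of tuples whose entries lie in the conforming spaces $P_{k+1}\Lambda^{n-p_i-1}(\T)$ of~\cite{AFW06}. Then $B\Phi(\T)\subset\K^k(\T)$. For the planar HHJ method, $B$ is the symmetric curl and $\Phi(\T)$ is the vector Lagrange space.

Let $Z=Z^1\oplus\cdots\oplus Z^n$ be a graded module over the exterior algebra. Let $\Tot(Z)$ be the complex formed by the spaces
\[
Z^{n-p}\otimes S_{M_i-p}\otimes W_i\quad\text{in degree }i-p,\qquad 0\le p\le n-1,\quad 0\le i\le L,
\]
with differential $D=\kappa-(-1)^{i-p}A(\xi)$. A cocycle of degree zero is a tuple $(z_0,z_1,\dots)$ such that
\begin{equation}\label{cocycle}
z_p\in Z^{n-p}\otimes S_{M_p-p}\otimes W_p,\qquad Az_p=\kappa z_{p+1}.
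\end{equation}

\begin{lemma}\label{lem:monad}
The complex $\Tot(Z)$ is exact in positive degrees. The components $z_0$ of its cocycles of degree zero form the space $\sum_pU^p\wedge Z^{n-p}$.
\end{lemma}
\begin{proof}
The first assertion follows by filtering by $p$ and using Lemma~\ref{lem:regular}(iii).

Call $(u_0,\dots,u_p)$ a \emph{ladder} if $u_i\in\Lambda^{p-i}\otimes S_{M_i-i}\otimes W_i$ and $Au_i=\kappa u_{i+1}$, where $u_{p+1}=0$. Then $u_0\in U^p$, and $(u_i\wedge z)_i$ satisfies \eqref{cocycle} for every $z\in Z^{n-p}$. Every $u_0\in U^p$ begins a ladder. Indeed, $\kappa Au_0=0$ and $\kappa Au_i=AAu_{i-1}=0$, so exactness of the Koszul complex provides $u_{i+1}$. This proves one inclusion.

Every $u_p\in S_{M_p-p}\otimes W_p$ with $Au_p=0$ ends a ladder. Indeed, suppose that $u_{i+1}$ is known. Then $\kappa u_{i+1}$ has coefficients in $S_{M_{i+1}-i}\otimes W_{i+1}$ and is annihilated by $A$. By Lemma~\ref{lem:regular}(iii), it equals $Au_i$ for some $u_i$.

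Now take a cocycle whose last nonzero entry is $z_p$. Since $Az_p=0$, this entry is a finite sum of terms $z\otimes u_p$ with $Au_p=0$. Subtracting the cocycles of the corresponding ladders removes $z_p$, and it changes $z_0$ by an element of $U^p\wedge Z^{n-p}$. Induction on $p$ gives the other inclusion.
\end{proof}

Next let $R_0,R_1,\dots$ be vector spaces with commuting maps $\partial_i:R_j\to R_{j+1}$. Define $d$ on $R_j\Lambda^q$ as usual, and let $Z^q(R)$ be the closed elements of $R_0\Lambda^q$. Define $\varepsilon(z\otimes\pi)=\pi(\partial)z$ on the terms of $\Tot(Z(R))$ with $p=0$, and let $\varepsilon=0$ on the other terms.

\begin{lemma}\label{lem:transfer}
Suppose that $Z^0(R)=0$, and that the closed elements of $R_j\Lambda^q$ are exact whenever $j\ge1$ and $j-q\le M_L-n$. Then $\varepsilon$ identifies the cohomology of $\Tot(Z(R))$ with that of
\begin{equation}\label{Rcomplex}
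0\to R_0\otimes V\xrightarrow{A}R_{M_1}\otimes W_1\xrightarrow{A}\cdots\xrightarrow{A}R_{M_L}\otimes W_L\to0 .
\end{equation}
In particular, \eqref{Rcomplex} is exact in positive degrees, and the kernel of $A$ in $R_0\otimes V$ is $\sum_pU^p\wedge Z^{n-p}(R)$.
\end{lemma}
\begin{proof}
Fix $0\le M\le M_L$. Consider the spaces $R_j\Lambda^q\otimes S_b$ with $j+b+n-q=M$, equipped with the differential $\kappa-d$. Their cohomology with respect to $\kappa$ is $R_M$, located at $(q,b)=(n,0)$. So the map $z\otimes\pi\mapsto\pi(\partial)z$ in form degree $n$, which annihilates the image of $\kappa-d$, identifies the total cohomology with $R_M$.

Since $j-q\le M-n$, the cohomology with respect to $d$ is the subcomplex $Z(R)\otimes S$ at $j=0$. Comparing the two computations shows that
\[
0\to Z^1\otimes S_{M-n+1}\xrightarrow{\kappa}\cdots\xrightarrow{\kappa}Z^n\otimes S_M\xrightarrow{\varepsilon}R_M\to0
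\]
is exact. Taking $M=M_i$ and filtering by $i$ proves the first assertion. The others follow from Lemma~\ref{lem:monad}.
\end{proof}

\subsection{The Exact Sequence}
We first obtain the counterpart of the discrete HHJ sequence of~\cite{CHH}. Put $\overline\F_j=\F_j/P_{k-j}(\Omega)$. Let $\K^k_{\rm pol}$ be the space of polynomial solutions of $A\sigma=0$ of degree at most $k$.

\begin{theorem}[Exact sequence]\label{thm:exact}
Let $A$ have a first order resolution, and let $\Omega$ be contractible. For every mesh and every $k\ge0$, the sequence
\[
\Phi(\T)\xrightarrow{B}\overline\F_0\otimes V\xrightarrow{A}\overline\F_{M_1}\otimes W_1\xrightarrow{A}\cdots\xrightarrow{A}\overline\F_{M_L}\otimes W_L\to0
\]
is exact. Moreover $\K^k(\T)=\K^k_{\rm pol}+B\Phi(\T)$, and
\begin{equation}\label{dimension}
\dim\K^k(\T)=\dim\K^k_{\rm pol}+\sum_{i=0}^L(-1)^i\dim W_i\,\dim\overline\F_{M_i}.
\end{equation}
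The right side depends on $\T$ only through the numbers of interior simplices of each dimension.
\end{theorem}
\begin{proof}
Let $g\in\F_j\Lambda^q$ be closed modulo polynomials. After subtracting a polynomial form of degree at most $k-j$, it is closed. If $q=0$, it is then a constant in $\F_j$, so its class in $\overline\F_j$ vanishes. If $j,q\ge1$, it is exact by Lemma~\ref{lem:poincare}(ii). Thus Lemma~\ref{lem:transfer} applies to $R=\overline\F$.

If $j=0$ and $q\ge1$, then $g$ is a closed conforming finite element form, so $g\in dP_{k+1}\Lambda^{q-1}(\T)$ by~\cite{AFW06}. This proves exactness.

Suppose that $\sigma\in P_k(\T;V)$ and that $A\sigma$ is a polynomial. Subtracting the polynomial that agrees with $\sigma$ on one cell gives an element of $\K^k(\T)$. Hence the kernel of $A$ in $\overline\F_0\otimes V$ is $\K^k(\T)/\K^k_{\rm pol}$. The remaining assertions follow from exactness and from the uniqueness in Lemma~\ref{lem:norm}.
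\end{proof}

The next theorem needs no assumption on the topology.

\begin{theorem}[Approximation property]\label{thm:approx}
Let $A$ have a first order resolution, and let $k\ge k_0$.
\begin{enumerate}[\rm(i)]
\item If $\sigma\in L^2(\Omega;V)$ and $A\sigma\in\F_m\otimes W$, then $\sigma=\sigma_h+B\phi$ with $\sigma_h\in P_k(\T;V)$ and
\[
\|h^{-1}\phi\|+\|\nabla\phi\|\lesssim\|\sigma-Q\sigma\|.
\]
In particular $A\sigma_h=A\sigma$, and $A$ is uniformly stable on $\Omega$ in degree $k$.
\item If $\phi\in H^1$ and $B\phi\in P_k(\T;V)$, then $B\phi=B\psi$ for some $\psi\in H^1$ such that every $d\psi_i$ is piecewise polynomial of degree at most $k$ and
\[
\|h^{-1}\psi\|+\|\nabla\psi\|\lesssim\|h^{-1}\phi\|+\|\nabla\phi\|.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We work with bounded sequences. Put
\[
R_j=\G_j/\F_j\quad(j\ge0),\qquad Y^q=d\,\G_{-1}\Lambda^{q-1},\qquad Y_h^q=Y^q\cap\F_0\Lambda^q .
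\]
Both $Y$ and $Y_h$ are closed under wedge products with constant forms. Since $k\ge M_L-n$, Lemma~\ref{lem:poincare}(i) shows that $R$ satisfies the hypotheses of Lemma~\ref{lem:transfer}. Its case $j=0$ gives the exact sequence
\begin{equation}\label{Yseq}
0\to Y_h\to Y\to Z(R)\to0 .
\end{equation}

For (i), normalize $\tau=\sigma-Q\sigma$ so that it is bounded in $L^2$. Then $A\tau$ is bounded in $\G_m\otimes W$ and belongs to $\F_m\otimes W$. So the class of $\tau$ lies in the kernel of $A$ in $R_0\otimes V$. By Lemma~\ref{lem:transfer} and \eqref{Yseq}, $\tau=\tau_h+B\phi$ with $\tau_h\in\F_0\otimes V$ and with $\phi$ bounded in $\G_{-1}$. This proves (i).

For (ii), Lemma~\ref{lem:monad} provides a cocycle $\zeta$ of degree zero in $\Tot(Y)$ with $\zeta_0=B\phi$. Its image in $\Tot(Z(R))$ is annihilated by $\varepsilon$, because $B\phi\in\F_0\otimes V$. By Lemma~\ref{lem:transfer}, this image is a coboundary. By \eqref{Yseq}, there is therefore an element $\eta\in\Tot(Y)$ of degree $-1$ such that $\zeta-D\eta$ is a cocycle of $\Tot(Y_h)$.

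The only term of degree $-1$ that could contribute to $(D\eta)_0$ is $Y^{n-1}\otimes S_{-1}\otimes V=0$. So the first entry of $\zeta-D\eta$ is still $B\phi$. Lemma~\ref{lem:monad}, applied to $Y_h$, gives $B\phi\in\sum_pU^p\wedge Y_h^{n-p}$, which is (ii).
\end{proof}

\section{Singular Meshes and the Classification}
In this section $A$ is again arbitrary.

\subsection{Solutions on Fans}
By a \emph{fan} $\Sigma$ we mean a complete simplicial fan in a subspace $N\subset\R^n$ of dimension $c\ge1$, with a generator chosen on each ray. Its \emph{wedges} are the sets $\Gamma+N^\perp$, where $\Gamma$ is a maximal cone. Let $\HH_e(\Sigma)$ be the space of solutions of $A\sigma=0$ on $\R^n$ that are homogeneous polynomials of degree $e$ on each wedge.

Choose an $(n-c)$-simplex $f\subset N^\perp$ with barycenter $0$. Joining $f$ to the generators of each maximal cone gives a patch $\T(\Sigma)$. Its domain is star-shaped with respect to a ball about $0$. A family $\Sigma_t$ is \emph{continuous} if its combinatorial type is fixed and if the generators and $f$ depend continuously on $t$.

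\begin{lemma}\label{lem:fans}
Let $\Sigma_t$ be a continuous family of fans.
\begin{enumerate}[\rm(i)]
\item We have $\dim\K^k(\T(\Sigma_t))=\sum_{e\le k}\dim\HH_e(\Sigma_t)$, and each summand is upper semicontinuous in $t$.
\item If $A$ is uniformly stable on $\Omega$ in some degree, then $\dim\HH_0(\Sigma_t)$ is locally constant.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend $\sigma\in\K^k(\T(\Sigma_t))$ polynomially to each wedge. On any bounded set, $\sigma(\rho x)$ is a solution for small $\rho>0$, and it is a polynomial in $\rho$. Hence every homogeneous part of $\sigma$ is a solution on $\R^n$. Upper semicontinuity holds because limits of solutions in $L^2_{\rm loc}$ are solutions. This proves (i).

For (ii), fix $t_*$. Translate and scale so that the domain $P$ of $\T(\Sigma_{t_*})$ satisfies $2\overline P\subset\Omega$. We extend this patch to a mesh of $\Omega$ in which every cell lies in a wedge. First triangulate $\overline\Omega\setminus2P$ compatibly with the wedges and with the simplices $2g$, where $g$ runs over the simplices of $\partial P$. Then triangulate the polytopes $[1,2]\cdot g$ in order of increasing dimension, by coning their boundaries from an interior point. This leaves the simplices $g$ undivided.

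Moving the vertices of the patch now gives uniformly shape regular meshes $\T_t$ of $\Omega$, for $t$ near $t_*$, that contain $\T(\Sigma_t)$. Let $\sigma\in\HH_0(\Sigma_{t_*})$. Its distance from $P_0(\T_t;V)$ tends to zero as $t\to t_*$. By \eqref{stable}, there are $\sigma_t\in\K^k(\T_t)$ that converge to $\sigma$ in $L^2$. On the patch their polynomial coefficients converge. So their parts of degree zero, which lie in $\HH_0(\Sigma_t)$, converge to $\sigma$. This gives lower semicontinuity, and (ii) follows from (i).
\end{proof}

For a subspace $N\subset\R^n$, put $V(N)=\{v\in V:A(\xi)v=0\ \text{for all }\xi\in N\}$. Let $y_1,\dots,y_c$ be a basis of $N$, viewed as linear functions of $x$. Then, near any point at which all $y_i$ vanish,
\begin{equation}\label{orthant}
A\big(v\,1_{\{y_1,\dots,y_c>0\}}\big)=0\quad\Longleftrightarrow\quad v\in V(N).
\end{equation}
Indeed, a constant coefficient operator acts on functions of $y$ through the restriction of its symbol to $N$. One derivative in each $y_i$ turns the indicator function into a Dirac mass, which no nonzero operator in $y$ annihilates.

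\begin{lemma}[Singular fans]\label{lem:singular}
Let $N_0\subset\R^n$ be a subspace. Let $\N$ be a subbundle of $V\otimes\OO$ on $\mathbb P(N_0\otimes\C)$ whose fiber at each real point $\xi$ is $\ker A(\xi)$. If $\N$ is not $1$-regular, then there is a continuous family of fans $\Sigma_t$, $0\le t\le1$, such that
\[
\dim\HH_0(\Sigma_t)<\dim\HH_0(\Sigma_0)\qquad\text{for all }t>0 .
\]
\end{lemma}
\begin{proof}
For a real subspace $N'\subset N_0$, let $\N_{N'}$ be the restriction of $\N$ to $\mathbb P(N'\otimes\C)$. The real points are Zariski dense. So $H^0(\N_{N'}(j))$ consists of the $V$-valued homogeneous polynomials $b$ of degree $j$ on $N'$ with $Ab=0$ on $N'$, and it is spanned by real ones.

Choose $N\subset N_0$ of least dimension $c$ such that $\N_N$ is not $1$-regular. Then $c\ge2$. For $0\ne N'\subsetneq N$, (F2) gives $\dim V(N')=\chi(\N_{N'})$. This Euler characteristic depends only on $\dim N'$, since restriction to a hyperplane replaces the Hilbert polynomial by its first difference. We may thus write $v_i=\dim V(N')$ for every $N'\subset N$ of dimension $i$, where $0\le i\le c$.

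\emph{Step 1: the fans.} Let $e_1,\dots,e_c$ be an orthonormal basis of $N$, and put
\[
b_i(t)=-\sum_{j\ge i}t^{j-i}e_j ,\qquad b_i(0)=-e_i .
\]
For $I\subset\{1,\dots,c\}$, let $\Gamma_I$ be the cone generated by the $e_i$ with $i\in I$ and the $b_i(t)$ with $i\notin I$. Solving coordinate by coordinate, every point of $N$ has a unique representation $\sum_i(y_i^+e_i+y_i^-b_i(t))$ with $y\in\R^c$. So these cones form a fan $\Sigma_t$. Let $\Gamma_+$ be the closed wedge with $I=\{1,\dots,c\}$.

At $t=0$ the cones are the orthants. By \eqref{orthant}, the fields $v\,1_{\{x_i>0,\ i\in I\}}$ with $v\in V(\operatorname{span}\{e_i:i\in I\})$ are solutions. Therefore
\begin{equation}\label{lower}
\dim\HH_0(\Sigma_0)\ge\sum_Iv_{|I|}.
\end{equation}

\emph{Step 2: an upper bound.} Let $\HH'_t$ be the space of solutions on $\R^n\setminus\Gamma_+$ that are constant on each of the other wedges. Order the sets $I$ by increasing cardinality. A relative interior point of the cone generated by $\{b_i(t):i\notin I\}$ belongs only to the cones $\Gamma_{I'}$ with $I'\subset I$. Suppose that a solution vanishes on all wedges preceding $I$. By \eqref{orthant}, its value on $\Gamma_I$ lies in $V(N')$ for a fixed subspace $N'\subset N$ of dimension $|I|$. Hence
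\[
\dim\HH'_t\le\sum_{|I|<c}v_{|I|},
\]
and the restriction map $\HH_0(\Sigma_t)\to\HH'_t$ has a kernel of dimension $v_c$. In view of \eqref{lower}, it suffices to show that this map is not surjective for $t>0$. Suppose that it is.

\emph{Step 3: lifting linear relations.} Replace $e_j$ by $t^je_j$ and rescale the generators. In the resulting coordinates we have $b_i=-\sum_{j\ge i}e_j$. Put
\[
\lambda(x)=\max\{0,-x_1,\dots,-x_c\},\qquad \ell(\xi)=\xi_1+\dots+\xi_c,\qquad N'=\ker\ell\subset N .
\]
Let $|I|<c$, and let $i$ be the largest index outside $I$. Then $\lambda=-x_i$ at all generators of $\Gamma_I$. Since $\lambda$ is sublinear and $\lambda\ge-x_i$, equality holds on all of $\Gamma_I$. Also $\lambda=0$ on $\Gamma_+$. Thus $\lambda$ is linear on every wedge, and
\begin{equation}\label{lambda}
\ell(\partial)\lambda=1_{\Gamma_+}-1 .
\end{equation}

Take a real element of $H^0(\N_{N'}(1))$, and extend it to a linear map $b:N\to V$. On $N$ we have $Ab=g\ell$ with $g$ homogeneous of degree $m\ge1$. By \eqref{lambda}, the field $b(\partial)\lambda$ belongs to $\HH'_t$. By assumption, there is then a vector $v$ such that
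\[
b(\partial)\lambda+v1_{\Gamma_+}=v+(b+v\ell)(\partial)\lambda
\]
is a solution on $\R^n$. Applying $\ell(\partial)$, we see that the operator with symbol $A(b+v\ell)$ annihilates $1_{\Gamma_+}$. As in \eqref{orthant}, this forces $A(b+v\ell)=0$ on $N$. Hence the restriction $H^0(\N_N(1))\to H^0(\N_{N'}(1))$ is surjective.

\emph{Step 4: the contradiction.} This step is the argument of~\cite[Lecture 14]{Mumford}. Consider
\[
0\to\N_N(j-1)\to\N_N(j)\to\N_{N'}(j)\to0 .
\]
The bundle $\N_{N'}$ is $1$-regular. By Step 3 and (F2), restriction of sections is surjective for every $j\ge1$. For $i\ge2$ and $j\ge2-i$, (F2) also gives $H^{i-1}(\N_{N'}(j))=0$. Hence $H^i(\N_N(j-1))\to H^i(\N_N(j))$ is injective for all $i\ge1$ and $j\ge2-i$. These groups vanish for large $j$, so $H^i(\N_N(1-i))=0$ for all $i\ge1$. This contradicts the choice of $N$.
\end{proof}

For $n=2$, the patch $\T(\Sigma_0)$ is the classical singular vertex formed by two crossing lines.

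\subsection{The Classification}
It remains to show that uniform stability forces the rank condition.

\begin{lemma}\label{lem:rank}
If $A$ is uniformly stable on $\Omega$ in some degree $k$, then $A$ has constant complex rank.
\end{lemma}
\begin{proof}
For the fan with generators $\pm\xi$, we have $\dim\HH_0=2\dim V-\operatorname{rank}A(\xi)$. By Lemma~\ref{lem:fans}(ii), the rank has a constant value $\rho$ on $\R^n\setminus\{0\}$. This is also the maximal complex rank. We may assume that $\rho\ge1$.

Let $N$ be a real plane. On the line $\mathbb P(N\otimes\C)$, which we call a real line, the image of $A$ is torsion free and hence locally free. So the kernel sheaf $\N^N$ is a subbundle, and its fiber at each real point is $\ker A(\xi)$. By Lemmas~\ref{lem:fans}(ii) and~\ref{lem:singular}, it is $1$-regular. Consequently
\[
\dim V(N)=\chi(\N^N)=\dim V-\rho+\deg\N^N .
\]
For a fan of four quadrants in $N$, the counts in Steps 1 and 2 above give $\dim\HH_0=3\dim V-2\rho+\dim V(N)$. Rotating $N$ and using Lemma~\ref{lem:fans}(ii), we conclude that $\deg\N^N$ is independent of $N$.

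Write the Pl\"ucker coordinates of the rational map $\xi\mapsto\ker A(\xi)$ as real homogeneous polynomials of degree $\delta$ without a common factor. Their common zero set has codimension at least two. It contains no point at which the rank is $\rho$, so it contains no real point. The degree of $\N^N$ is $-\delta$ plus the number of common zeros on the line, counted with multiplicity. A generic real line misses the zero set, because real lines are Zariski dense among all lines. Hence every real line misses it.

Every complex point lies on a real line, so the zero set is empty. The kernels at the points of rank $\rho$ therefore extend to a subbundle $\N\subset V\otimes\OO$ on all of $\mathbb P^{n-1}$.

By (F1) and (F3), applied to the annihilator of $\N$, there is a real homogeneous operator $A'$ of order greater than $k$ with $\ker A'(\zeta)=\N_\zeta$ for all complex $\zeta\ne0$. Its rows are rational combinations of the rows of $A$. Let $\pi$ be the sum of the squares of the $\rho\times\rho$ minors of $A$. Cramer's rule gives $\pi A'=CA$ with a polynomial matrix $C$.

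The operator $\pi(\partial)$ is elliptic. So for $\sigma\in\K^k(\T)$ the distribution $A'\sigma$ is smooth. It vanishes inside every cell, and hence everywhere. By \eqref{stable} on a shape regular family with $h\to0$, we get $A'\sigma=0$ for all $\sigma\in\K(\Omega)$. Apply this to the real and imaginary parts of $e^{\zeta\cdot x}v$ with $v\in\ker A(\zeta)$. We obtain $\ker A(\zeta)\subset\N_\zeta$, so $\operatorname{rank}A(\zeta)=\rho$.
\end{proof}

\begin{theorem}[Classification]\label{thm:main}
Let $A$ be a homogeneous constant coefficient operator of order $m\ge1$ on $\R^n$, $n\ge2$, and let $\Omega$ be a bounded connected Lipschitz polyhedron. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item $A$ has a first order resolution.
\item $A$ is uniformly stable on $\Omega$ in at least one degree.
\item $A$ is uniformly stable on $\Omega$ in all sufficiently large degrees.
\end{enumerate}
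In this case {\rm(c)} holds for all $k\ge k_0$, with $k_0$ as in \eqref{k0}. If $A$ has constant complex rank, these conditions are also equivalent to each of the following.
\begin{enumerate}[\rm(a)]
\setcounter{enumi}{3}
\item For at least one $k\ge0$, combinatorially equivalent meshes of contractible Lipschitz polyhedra give spaces $\K^k(\T)$ of equal dimension.
\item The same holds for every $k\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorems~\ref{thm:approx} and~\ref{thm:exact} show that (a) implies (c) and (e). These imply (b) and (d), respectively.

Assume (b). By Lemma~\ref{lem:rank}, $A$ has constant complex rank. By Lemmas~\ref{lem:fans}(ii) and~\ref{lem:singular}, the bundle $\N$ is $1$-regular. Lemma~\ref{lem:regular} gives (a).

Finally, let $A$ have constant complex rank and violate (a). Then $\N$ is not $1$-regular. By Lemmas~\ref{lem:singular} and~\ref{lem:fans}(i), for each $k$ we have
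\[
\dim\K^k(\T(\Sigma_t))<\dim\K^k(\T(\Sigma_0))
\]
when $t>0$ is small. So (d) fails.
\end{proof}

\section{Multigrid Methods}
In this section $A$ has a first order resolution and $k\ge k_0$. Let $\T_1,\dots,\T_J$ be nested, uniformly shape regular meshes of $\Omega$, and assume that the cells of $\T_l$ have diameter comparable to $h_l=2^{-l}$. Assume also that $\mathcal C$ is constant on each cell of $\T_1$. Hidden constants may depend on the constants in these assumptions, but not on $J$.

Put $\K_l=\K^k(\T_l)$. For a vertex $z$ of $\T_l$, let $\K_{l,z}$ be the image under $B$ of the elements of $\Phi(\T_l)$ that vanish outside $\omega_z$. These spaces have bounded dimension, and \eqref{B} gives explicit spanning sets for them.

\subsection{Stable Decomposition and Strengthened Cauchy Schwarz Inequality}
In the planar HHJ case, Korn's inequality controls the discrete potential. In general $B$ has an infinite dimensional kernel, and Theorem~\ref{thm:approx}(ii) takes the place of that inequality.

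\begin{lemma}[Stable decomposition]\label{lem:decomposition}
Every $\sigma\in\K_J$ can be written as
\[
\sigma=\sigma_1+\sum_{l=2}^J\sum_z\sigma_{l,z},\qquad
\|\sigma_1\|^2+\sum_{l=2}^J\sum_z\|\sigma_{l,z}\|^2\lesssim\|\sigma\|^2,
\]
with $\sigma_1\in\K_1$ and $\sigma_{l,z}\in\K_{l,z}$.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:approx}(i) on $\T_1$ gives $\sigma=\tau_1+B\phi$ with $\tau_1\in\K_1$ and $\|\tau_1\|+\|\phi\|_{H^1}\lesssim\|\sigma\|$. Let $\Pi_l$ be the componentwise $L^2$ projection onto the continuous piecewise linear functions on $\T_l$, and let $\Pi_0=0$. Put $\phi_l=(\Pi_l-\Pi_{l-1})\phi\in\Phi(\T_l)$ and $\phi'=\phi-\Pi_J\phi$. The multilevel estimate for $H^1$~\cite{Xu,Oswald} states that
\[
\sum_{l=1}^Jh_l^{-2}\|\phi_l\|^2+h_J^{-2}\|\phi'\|^2+\|\nabla\phi'\|^2\lesssim\|\phi\|_{H^1}^2 .
\]

The field $B\phi'=\sigma-\tau_1-B\Pi_J\phi$ lies in $P_k(\T_J;V)$. By Theorem~\ref{thm:approx}(ii), $B\phi'=B\psi$, where $\|\psi\|\lesssim h_J\|\sigma\|$ and each $d\psi_i$ is a closed piecewise polynomial form of degree at most $k$. Let $\pi_J$ be the uniformly $L^2$ bounded commuting projection onto the complex $P^-_{k+1}\Lambda(\T_J)$; see~\cite[\S5.4]{AFW06}. Then $d\pi_J\psi_i=\pi_Jd\psi_i=d\psi_i$. Adding $\pi_J\psi$ to $\phi_J$, we obtain
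\[
\sigma=\tau_1+\sum_{l=1}^JB\phi_l,\qquad\phi_l\in\Phi(\T_l),\qquad\sum_{l=1}^Jh_l^{-2}\|\phi_l\|^2\lesssim\|\sigma\|^2 .
\]

Set $\sigma_1=\tau_1+B\phi_1$. For $l\ge2$, expand $\phi_l$ in the standard local basis, and assign each basis function to a vertex patch that contains its support. This gives $\phi_l=\sum_z\phi_{l,z}$. The inverse inequality and the $L^2$ stability of the basis yield $\sum_z\|B\phi_{l,z}\|^2\lesssim h_l^{-2}\|\phi_l\|^2$. Take $\sigma_{l,z}=B\phi_{l,z}$.
\end{proof}

Let $\{\mathcal V_i\}$ be the family consisting of $\K_1$ and of all $\K_{l,z}$ with $l\ge2$.

\begin{lemma}[SCS]\label{lem:scs}
For all $\sigma_i,\tau_i\in\mathcal V_i$,
\[
\sum_{i,j}|a(\sigma_i,\tau_j)|\lesssim\Big(\sum_i\|\sigma_i\|^2\Big)^{1/2}\Big(\sum_j\|\tau_j\|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
We adapt the scalar argument of~\cite{Xu}. Let $l'<l$, $\sigma\in\K_{l'}$ and $\tau_z\in\K_{l,z}$. Suppose first that $\overline\omega_z$ lies in the interior of a cell of $\T_{l'}$. Then $\tau_z$ is a derivative of a compactly supported field, so it has mean zero. Thus
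\[
|a(\sigma,\tau_z)|\lesssim h_l\|\nabla\sigma\|_{\omega_z}\|\tau_z\| .
\]
The other patches fill a fraction $\lesssim h_l/h_{l'}$ of each cell of $\T_{l'}$. Inverse inequalities for $\sigma$ and the finite overlap of the patches give
\[
\sum_z|a(\sigma,\tau_z)|\lesssim2^{-(l-l')/2}\|\sigma\|\Big(\sum_z\|\tau_z\|^2\Big)^{1/2},
\]
where only the patches meeting the support of $\sigma$ need to be counted.

Apply this estimate to each subspace on level $l'$, and use finite overlap again. Pairs on the same level are controlled by finite overlap alone. The lemma follows because the matrix $(2^{-|l-l'|/2})$ is bounded on $\ell^2$.
\end{proof}

\subsection{A V-cycle Multigrid Method}
Start from any iterate in $Q\sigma_0+\K_J$. A \emph{correction} in a subspace adds to the iterate the element of that subspace that minimizes \eqref{energy}. One V-cycle consists of three stages.
\begin{enumerate}[(1)]
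\item \emph{Presmoothing.} For $l=J,\dots,2$, correct once in each $\K_{l,z}$, in any fixed order of the vertices.
\item \emph{Coarse solve.} Correct in $\K_1$.
\item \emph{Postsmoothing.} Repeat the corrections of the first stage in reverse order.
\end{enumerate}
The prolongations are the inclusions of the spaces $P_k(\T_l;V)$. In the usual recursive implementation, the cost of a cycle is proportional to the number of cells of $\T_J$.

\begin{theorem}\label{thm:mg}
Let $A$ have a first order resolution and let $k\ge k_0$. Under the assumptions of this section on the meshes and on $\mathcal C$, there is a constant $\delta<1$, independent of $J$, such that the V-cycle iterates satisfy
\[
\|\sigma_h-\sigma^{\nu+1}\|_a\le\delta\,\|\sigma_h-\sigma^\nu\|_a,\qquad\|\tau\|_a^2=a(\tau,\tau).
\]
\end{theorem}
\begin{proof}
Let $K_0$ and $K_1$ be the constants of Lemmas~\ref{lem:decomposition} and~\ref{lem:scs} in the norm $\|\cdot\|_a$. The first two stages are a successive subspace correction with exact solves. By~\cite[Theorem 4.4]{Xu}, their error operator $E$ satisfies
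\[
\|E\|_a^2\le1-\frac1{K_0(1+K_1)^2}.
\]
The error operator of the whole cycle is $E^*E$.
\end{proof}

\section{Conclusion}
The good behavior of the HHJ kernel comes from the operators that precede $\div\div$ in its complex, and not from the order of the constraint or from the dimension. For homogeneous constant coefficient constraints we have shown the following.
\begin{enumerate}[(1)]
\item The full piecewise polynomial kernel is uniformly stable in some degree exactly when a first order resolution exists. Among operators of constant complex rank, singular patches occur either in every degree or in none.
\item With a first order resolution and a fixed degree $k\ge k_0$, one smoothing step gives a uniformly convergent V-cycle on nested quasi-uniform meshes, for coefficients resolved by the coarsest mesh.
\end{enumerate}
The constants may depend on $k$, and essential boundary conditions on $\sigma$ have not been treated. The negative results concern the uniform bound \eqref{stable} and the dimension of the kernel. They do not exclude optimal rates for smooth fields, stability on special meshes, or convergent multigrid methods for other operators.

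\end{document}
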